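\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin={25mm,30mm}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\im}{Im}
\newcommand{\ait}{\mathrm{a.i.}}
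\newcommand{\extt}{\mathrm{ext}}
\newcommand{\dis}{\mathrm{dis}}
\begin{document}
\title{Discrete extreme points under infinitely many moment constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{44A60, 46A55, 52A05, 41A55, 42A82}
\keywords{extreme point, generalized moment problem, Richter-Tchakaloff theorem,
integral representation, Hamburger moment problem, Krein's extension problem}

\begin{abstract}
Henrion, Kru\v{z}\'ik, and Weis proved that the infimum of an integral functional
under finitely many moment constraints can be computed on finitely atomic extreme
points, for any measurable space and any convex set of probability measures
containing the point measures. We extend their theorem to countably many constraints,
with discrete measures in place of finitely atomic ones. The hypothesis is a
compactness condition on a single feasible measure, which is automatic for finitely
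many constraints. The number of atoms is bounded by a local dimension of the
constraints. The main tool is a Richter-Tchakaloff theorem for infinite-dimensional
function spaces. For the Hamburger moment problem and for Krein's extension problem
we obtain an exact result: a solution is a mixture of discrete extreme solutions if
and only if it is discrete or not extreme. For a non-extreme solution, the atoms can
be chosen with density zero in the first problem and with at most the Nyquist density
in the second, where this bound is sharp.
\end{abstract}
\maketitle

\section{Introduction}
A generalized moment problem asks for the infimum of $\int f\dd\mu$ over the measures
$\mu$ in a convex set $Q$ whose moments $\int p_i\dd\mu$ form a point of a closed convex
set $C$. For $d<\infty$ constraints, Henrion, Kru\v{z}\'ik, and Weis
\cite[Theorem~4.21]{HKW} show that four infima agree: those over all feasible measures,
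over the finitely atomic ones, over the finitely atomic ones with affinely independent
moment vectors, and over the extreme points. In particular, $d+1$ atoms suffice. The
measurable space is arbitrary, and $Q$ only has to contain the point measures.

Less is known for countably many constraints, a case raised in the conclusion of
\cite{HKW}. Extreme points have been characterized by Naimark and Douglas
\cite{Akhiezer,Douglas}, by the injectivity criterion \cite[Theorem~2.6]{HKW}, and
recently by Bauch, Nendel, and Sgarabottolo \cite{BNS}. If $Q$ consists of all Radon
probability measures, then the infimum restricts to the extreme points by the integral
representation of Weizs\"acker and Winkler \cite{WW}. These results do not produce
atomic measures, and extreme points may indeed have no atoms at all. The proof in
\cite{HKW} gets its atoms from the Richter-Tchakaloff theorem. That theorem, and its
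recent refinements \cite{NSU,SU}, give exactness on finite-dimensional spaces only.

In this paper we carry all four infima and the bound on the number of atoms over to
countably many constraints. Let $V$ be the span of the constraints and the constants.
We exhaust the space by sets $X_1\subset X_2\subset\cdots$ and call a measure discrete if
it is finitely atomic on each of them. Our hypothesis, called tameness, asks for
subspaces $V_n\subset V$ of finite codimensions $k_n$ such that
\[\textstyle
\sup_{X_n}|v|\leq\epsilon_n\int|v|\dd\mu\quad\text{for $v\in V_n$},
\qquad\text{where }\sum_n\epsilon_n<\infty .
\]
The conclusion is that $k_n$ atoms in $X_n$ suffice, simultaneously for all large $n$.
The choice $X_n=X$, $V_n=\{0\}$, $k_n=d+1$ gives back the theorem of \cite{HKW}.

Section~\ref{sec:RT} proves the underlying Richter-Tchakaloff theorem. We discretize a
tame measure on one set $X_n$ after another. The errors in the infinitely many moments
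are compensated exactly by a small change of density outside $X_n$.

Section~\ref{sec:ext} contains the main result on optimal values
(Theorem~\ref{thm:main}). On Polish spaces we also represent every tame measure as a
mixture of discrete extreme points.

Section~\ref{sec:classical} turns to power moments and Fourier moments. On the real
line, every solution that is not an extreme point is tame. Hence the extreme points that
are not discrete are needed only to represent themselves, and the infimum restricts to
the extreme points without any tameness assumption. We also verify tameness for classes
of measures on $\R^m$. Section~\ref{sec:conclusion} points out the limits of the method.

\subsection*{Contribution}
\begin{itemize}
\item
proving a Richter-Tchakaloff theorem for countably many constraints on any measurable
space, with a bound on the number of atoms (Theorem~\ref{thm:RT})
\item
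extending the equality of the four optimal values in \cite{HKW} from finitely to
countably many constraints (Theorem~\ref{thm:main})
\item
representing tame measures by discrete extreme points (Theorem~\ref{thm:mixture})
\item
determining exactly which solutions of the Hamburger and Krein problems admit such a
representation, with the sharp density of atoms (Theorem~\ref{thm:line} and
Example~\ref{exa:sharp})
\end{itemize}

\section{Discrete solutions under countably many constraints}
\label{sec:RT}
We introduce tame measures and show that they can be replaced with discrete measures
without changing any moment.

Let $(X,\cF)$ be a measurable space in which singletons are measurable, and let $P$ be
the set of probability measures on it. Let $\bp=(p_i)_{i\in I}$ be a finite or countable
family of real measurable functions, and let $V$ be the linear span of the $p_i$ and the
constant $1$. Let $P^\bp$ be the set of $\mu\in P$ that integrate every $p_i$. For
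$\mu\in P^\bp$ we put
\[\textstyle
\|v\|_\mu:=\int|v|\dd\mu,
\qquad
[\mu]:=\{\nu\in P^\bp:\int v\dd\nu=\int v\dd\mu\text{ for all }v\in V\}.
\]
We fix measurable sets $X_1\subset X_2\subset\cdots$ with union $X$.

\begin{definition}\label{def:tame}
Let $\bk=(k_n)_{n\in\N}$ be a sequence of nonnegative integers.
\begin{enumerate}
\item
A measure is \emph{discrete} if its restriction to every $X_n$ is concentrated on a finite
set. Its \emph{atoms} are the points of positive mass. Let $P_\dis$ be the set of discrete
probability measures. Let $P_{\bk,N}$ be the set of those with at most $k_n$ atoms in
$X_n$ for every $n\geq N$, and let $P_\bk:=\bigcup_N P_{\bk,N}$.
\item
A measure $\mu\in P^\bp$ is \emph{$\bk$-tame} if there is a summable sequence
$\epsilon_n\geq0$ such that, for all large $n$, some subspace $V_n\subset V$ of
codimension at most $k_n$ satisfies
\begin{equation}\label{eq:tame}
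|v(x)|\leq\epsilon_n\|v\|_\mu,\qquad v\in V_n,\ x\in X_n .
\end{equation}
We call $N$ a \emph{threshold} for $\mu$ if this holds for all $n\geq N$ and
$\sum_{n\geq N}\epsilon_n\leq\frac16$. The measure is \emph{tame} if it is $\bk$-tame for
some $\bk$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:tame}~
\begin{enumerate}
\item
If $I$ has $d<\infty$ elements, then every $\mu\in P^\bp$ is $\bk$-tame with $k_n=d+1$
and threshold $1$. Take $V_n=\{0\}$ and $\epsilon_n=0$.
\item
If $\mu_0$ is $\bk$-tame and $\mu\in P^\bp$ satisfies $\mu\geq t\mu_0$ for some $t>0$, then
$\mu$ is $\bk$-tame. Replace $\epsilon_n$ with $\epsilon_n/t$.
\item
Let $\kappa_n(\mu)$ be the least codimension of a subspace that satisfies \eqref{eq:tame}
with $\epsilon_n=n^{-2}$. Then $\mu$ is $\bk$-tame if $\kappa_n(\mu)\leq k_n$ for all large
$n$. We regard $\kappa_n(\mu)$ as the dimension of the constraints seen on $X_n$.
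\end{enumerate}
\end{remark}

\begin{example}[Harmonic moments]
Let $X\subset\R^m$ be open, let the $X_n$ be compact, and let the $p_i$ be harmonic. Let
$\mu\in P^\bp$ have a density that is locally bounded away from zero. By the interior
gradient estimate, $\{v\in V:\|v\|_\mu\leq1\}$ is equicontinuous on $X_n$. The functions
that vanish on a sufficiently fine finite net of $X_n$ therefore satisfy \eqref{eq:tame}
with $\epsilon_n=n^{-2}$. So $\mu$ is tame.
\end{example}

A measurable function $F\colon X\to(-\infty,+\infty]$ is called \emph{coercive} if it is
bounded below and if for all $v\in V$ and $\eta>0$ there is $n$ such that
$|v|\leq\eta F$ on $X\setminus X_n$. The second requirement is void if $X_n=X$. If $W$ is
coercive, $c>0$, and $f$ is measurable and bounded below, then $f+cW$ is coercive. Indeed,
$1\in V$ implies $f+cW\geq cW/2$ outside some $X_n$.

Every $\mu\in P^\bp$ integrates a coercive function. To see this, choose $c_i>0$ such that
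$w:=1+\sum_ic_i|p_i|$ is $\mu$-integrable. Take measurable sets
$A_1\subset A_2\subset\cdots$ with $\mu(A_j)\to1$, each included in some $X_n$, for instance
$A_j=X_j$. After passing to a subsequence, $\int_{X\setminus A_j}w\dd\mu\leq2^{-j}$. Then
\begin{equation}\label{eq:W}\textstyle
W:=w\cdot\bigl(1+\sum_j1_{X\setminus A_j}\bigr)
\end{equation}
is $\mu$-integrable. It is coercive because $W\geq jw$ outside $A_j$, and every $|v|$,
$v\in V$, is bounded by a multiple of $w$.

\begin{lemma}\label{lem:compact}
Let $F\geq0$ be coercive, let $c<\infty$, and let $S_n\subset X_n$, $n\geq N$, be finite
sets. Let $\rho_m\in P^\bp$ satisfy $\int F\dd\rho_m\leq c$ and
$\rho_m(X_n\setminus S_n)=0$ whenever $m\geq n\geq N$. Then a subsequence converges in total
variation to some $\nu\in P^\bp$ with $\int F\dd\nu\leq c$ and $\nu(X_n\setminus S_n)=0$ for
$n\geq N$. Along it, $\int v\dd\rho_m\to\int v\dd\nu$ for all $v\in V$.
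\end{lemma}
\begin{proof}
Pass to a subsequence along which $\rho_m(\{x\})$ has a limit $\lambda_x$ for every $x$ in
the countable set $\bigcup_nS_n$, and put $\nu:=\sum_x\lambda_x\delta_x$. On each $X_n$, the
measure $\nu$ is concentrated on $S_n$ and is the limit of the $\rho_m$. Hence
$\int_{X_n}F\dd\nu\leq c$ for all $n$, so $\int F\dd\nu\leq c$. If $|v|\leq\eta F$ outside
$X_n$, then the integrals of $|v|$ over $X\setminus X_n$ with respect to $\nu$ and to all
$\rho_m$ are at most $\eta c$. So $v$ is $\nu$-integrable and its integrals converge. The
case $v=1$ gives $\nu\in P$ and the convergence in total variation.
\end{proof}

The next lemma is a measurable version of the Hahn-Banach theorem for maps into a space of
bounded functions.

\begin{lemma}\label{lem:HB}
Let $U$ be a real vector space of at most countable dimension with a seminorm $\pi$. Let $T$
be a linear map from a subspace $U_0\subset U$ to the real measurable functions on some
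measurable space, such that $|Tu|\leq\pi(u)$ pointwise for all $u\in U_0$. Then $T$ extends
to $U$ with the same properties.
\end{lemma}
\begin{proof}
By induction it suffices to adjoin one vector $u\notin U_0$. Put
\[\textstyle
Tu(x):=\inf_{w\in U_0}\bigl(Tw(x)+\pi(u-w)\bigr).
\]
For $w,w'\in U_0$ we have $Tw'(x)-\pi(u-w')\leq Tw(x)+\pi(u-w)$. Thus $Tu$ is finite and
$|Tu-Tw|\leq\pi(u-w)$ for all $w\in U_0$. By homogeneity, this is the required bound on
$U_0+\R u$. The infimum does not change if $w$ is restricted to the rational combinations of
a basis of $U_0$. There are countably many of these, so $Tu$ is measurable.
\end{proof}

We use the following classical result \cite{Richter}, \cite[Theorem~1.24]{Schmuedgen}.

\begin{theorem*}[Richter-Tchakaloff]
Let $\rho$ be a finite measure concentrated on a measurable set $A$, and let $E$ be a
finite-dimensional space of real $\rho$-integrable functions. Then there is a measure
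concentrated on a finite subset of $A$ that has the same integrals on $E$ as $\rho$.
\end{theorem*}

\begin{theorem}[Richter-Tchakaloff theorem for countably many constraints]\label{thm:RT}
Let $\mu$ be $\bk$-tame with threshold $N$, and let $F$ be coercive and $\mu$-integrable.
Then there is $\nu\in[\mu]\cap P_{\bk,N}$ such that $\int F\dd\nu\leq\int F\dd\mu$.
\end{theorem}
\begin{proof}
We add a constant to $F$ and delete the null set $\{F=+\infty\}$ from $X$ and from all
$X_n$. This preserves the hypotheses, so we may assume $0\leq F<\infty$. Let $U:=V+\R F$.

\emph{Step 1: discretizing on one set.}
Let $n\geq N$. Let $\rho\in P$ integrate all functions in $U$, and let $A\subset X_n$ be
measurable with $\rho(X_n\setminus A)=0$. We claim that there are a measure $\tau$
concentrated on at most $k_n$ points of $A$ and a measurable function $h$, vanishing on
$X_n$ and with $|h|\leq6\epsilon_n$, such that the signed measure
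$\rho':=\tau+\rho|_{X\setminus X_n}+h\mu$ satisfies
\begin{equation}\label{eq:step}\textstyle
\int v\dd\rho'=\int v\dd\rho\quad\text{for all }v\in V,
\qquad
\int F\dd\rho'\leq\int F\dd\rho .
\end{equation}

Write $|u|_n:=\int_{X\setminus X_n}|u|\dd\mu$. For $v\in V_n$, the supremum $s$ of $|v|$ on
$X_n$ is finite and satisfies $s\leq\epsilon_n(s+|v|_n)$ by \eqref{eq:tame}. Hence
$s\leq2\epsilon_n|v|_n$. Lemma~\ref{lem:HB} yields a linear map $T$ from $U$ to the
measurable functions on $X_n$ such that
\[
Tv=v|_{X_n}\quad\text{for }v\in V_n,
\qquad
|Tu|\leq2\epsilon_n|u|_n\quad\text{for }u\in U.
\]
Put $\tilde u:=u|_{X_n}-Tu$. The map $u\mapsto\tilde u$ vanishes on $V_n$, so
$\tilde V:=\{\tilde v:v\in V\}$ has dimension at most $k_n$. Moreover,
$\frac23\leq\tilde1\leq\frac43$ because $\epsilon_n\leq\frac16$.

The classical Richter-Tchakaloff theorem gives a measure $\tau_0$ on a finite set
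$S\subset A$ that has the same integrals on $\tilde V+\R\tilde F$ as $\rho|_{X_n}$. Consider
all measures on $S$ that have the same integrals on $\tilde V$ as $\tau_0$. The bounds on
$\tilde1$ show that their masses are at most $2$. So they form a polytope, which is cut out
of the nonnegative orthant of $\R^S$ by at most $k_n$ equations. Let $\tau$ be a vertex at
which the integral of $\tilde F$ is minimal. Then $\tau$ has at most $k_n$ atoms and
$\int\tilde F\dd\tau\leq\int_{X_n}\tilde F\dd\rho$.

The linear functional $\ell(u):=\int_{X_n}Tu\dd(\rho-\tau)$ on $U$ satisfies
$|\ell(u)|\leq(1+2)\cdot2\epsilon_n|u|_n$. By the Hahn-Banach theorem and the duality of
$L_1$ and $L_\infty$ for $\mu|_{X\setminus X_n}$, we have $\ell(u)=\int uh\dd\mu$ for some
$h$ that vanishes on $X_n$ and satisfies $|h|\leq6\epsilon_n$. For all $u\in U$ we obtain
\[\textstyle
\int u\dd(\rho'-\rho)
=\int_{X_n}u\dd(\tau-\rho)+\ell(u)
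=\int_{X_n}\tilde u\dd(\tau-\rho).
\]
This is zero for $u\in V$ and nonpositive for $u=F$, which proves \eqref{eq:step}.

\emph{Step 2: iterating.}
Let $\rho_{N-1}:=\mu$. For $n=N,N+1,\dots$, apply Step~1 to $\rho=\rho_{n-1}$, call the results
$\tau_n,h_n,\rho_n$, and let $S_n$ be the set of atoms of $\tau_n$. We use $A=X_N$ for $n=N$,
and $A=S_{n-1}\cup(X_n\setminus X_{n-1})$ afterwards. By induction,
\[
\rho_n=\tau_n+(1+h_N+\dots+h_n)\,\mu|_{X\setminus X_n}.
\]
The density takes values in $[0,2]$, as $\sum_{n\geq N}6\epsilon_n\leq1$. So $\rho_n$ is a
nonnegative measure that integrates $U$, and it has mass one by \eqref{eq:step}. Thus the
iteration can be continued.

We have $\rho_m\in[\mu]$ and $\int F\dd\rho_m\leq\int F\dd\mu$ for all $m$. The choice of $A$
ensures that no new atom appears in $X_n$ after stage $n$, that is,
$S_m\cap X_n\subset S_n$ for $m\geq n$. As $S_n$ has at most $k_n$ points,
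Lemma~\ref{lem:compact} provides the required measure $\nu$.
\end{proof}

\begin{example}[Bounded constants do not suffice]\label{exa:bounded}
Let $X:=[0,1]\cup\{2,3,\dots\}$, $X_n:=X\cap[0,n]$, and
$\mu:=\frac12\lambda+\sum_{j\geq2}2^{-j}\delta_j$, where $\lambda$ is Lebesgue measure on
$[0,1]$. Let $(\varphi_j)_{j\geq2}$ be dense in the unit ball of $C[0,1]$, extended by zero to
$X$, and let $p_j:=4\varphi_j+2^j1_{\{j\}}$. The span $V_n$ of the $p_j$ with $j>n$ has finite
codimension and satisfies \eqref{eq:tame} with $\epsilon_n=4$, because
$\|\sum_j a_jp_j\|_\mu\geq\sum_j|a_j|$. Every $\nu\in[\mu]$ satisfies
$4\int\varphi_j\dd(\nu-\mu)=1-2^j\nu(\{j\})\leq1$. So the total variation of $\nu-\mu$ on
$[0,1]$ is at most $\frac14$. For a discrete $\nu$ it would be at least $\frac12$. Hence
$[\mu]$ contains no discrete measure.
\end{example}

\begin{remark}[Background]
Condition \eqref{eq:tame} bounds a Gelfand width. Novak \cite{Novak} and Sch\"afer and Ullrich
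\cite{SU} use Kolmogorov widths to bound the error of positive quadrature rules with finitely
many nodes. The idea of correcting an approximate rule by a small bounded perturbation
obtained from duality goes back to Mhaskar, Narcowich, and Ward \cite{MNW} for
finite-dimensional spaces, see also \cite{NSU}. In Theorem~\ref{thm:RT} the correction is
placed on the part of $\mu$ that has not been discretized yet, and it disappears to infinity.
\end{remark}

\section{Discrete extreme points in generalized moment problems}
\label{sec:ext}
Section~\ref{sec:values} treats optimal values and Section~\ref{sec:mixtures} integral
representations. Throughout, $Q\subset P$ is convex, and $C\subset\R^I$ is convex and closed
in the product topology. The constraint set is
\[\textstyle
G(C):=\{\mu\in Q\cap P^\bp:\int\bp\dd\mu\in C\}.
\]

\subsection{Optimal values}
\label{sec:values}
We first extend the affine independence property to measures with infinitely many atoms.

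\begin{definition}
Let $\nu=\sum_j\lambda_j\delta_{x_j}\in P_\dis\cap P^\bp$, with distinct points $x_j$ and
weights $\lambda_j>0$. We say that $\nu$ has the \emph{affine independence property} if the
only bounded real family $(t_j)$ with $\sum_jt_j\lambda_jv(x_j)=0$ for all $v\in V$ is zero.

Let $P_\dis\subset Q$, and let $f\colon X\to(-\infty,+\infty]$ be measurable and bounded below.
We denote by $g(C)$, $g_\dis(C)$, $g_\ait(C)$, and $g_\extt(C)$ the infima of $\int f\dd\nu$
over $G(C)$, over its discrete elements, over its discrete elements with the affine
independence property, and over $\ext G(C)$, respectively.
\end{definition}

If $\nu$ has finitely many atoms, then the property says that the points $\bp(x_j)$ are
affinely independent, as in \cite{HKW}. In general it expresses the injectivity criterion
\cite[Theorem~2.6]{HKW} at $\nu$.

\begin{theorem}[Main theorem]\label{thm:main}
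Let $P_\dis\subset Q$, and let $f\colon X\to(-\infty,+\infty]$ be measurable and bounded below.
If $G(C)$ contains a $\bk$-tame measure $\mu_0$ with $\int f\dd\mu_0<\infty$, then
\[\textstyle
g(C)=g_\dis(C)=g_\ait(C)=g_\extt(C)
=\inf\{\int f\dd\nu:\nu\in P_\bk\cap\ext G(C)\}.
\]
\end{theorem}
\begin{proof}
Every discrete extreme point of $G(C)$ has the affine independence property. Otherwise, a
nonzero family $(t_j)$ as in the definition, scaled to $|t_j|\leq1$, would make it the
midpoint of the two measures $\sum_j(1\pm t_j)\lambda_j\delta_{x_j}$ in $G(C)$. Hence the
last of the five numbers, call it $g^*$, is the largest, and $g(C)$ is the smallest. It
remains to prove $g^*\leq\int f\dd\mu$ for every $\mu\in G(C)$ with $\int f\dd\mu<\infty$. We
may assume $f\geq0$.

Let $0<t<1$. The measure $\mu_t:=(1-t)\mu+t\mu_0\in G(C)$ is $\bk$-tame by
Remark~\ref{rem:tame}~(2). Let $W$ be the function \eqref{eq:W} for $\mu_t$, let $\eta>0$, and
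put $F:=f+\eta W$. Theorem~\ref{thm:RT} gives $\nu_0\in[\mu_t]\cap P_\bk$ with
$\int F\dd\nu_0\leq\int F\dd\mu_t$. It lies in $G(C)$ because $P_\dis\subset Q$.

The measures in $G(C)$ that are concentrated on the atoms of $\nu_0$ form a face $E$ of
$G(C)$, and $E\subset P_\bk$. Since $C$ is closed and $P_\dis\subset Q$,
Lemma~\ref{lem:compact} shows that the sets $\{\nu\in E:\int F\dd\nu\leq c\}$, $c<\infty$, are
compact in total variation. Hence the integral of $F$ attains a finite minimum on $E$, and the
minimizers form a compact face of $E$. By the Krein-Milman theorem, this face has an extreme
point $\nu$. Then $\nu\in P_\bk\cap\ext G(C)$, so
\[\textstyle
g^*\leq\int f\dd\nu\leq\int F\dd\nu\leq\int f\dd\mu_t+\eta\int W\dd\mu_t .
\]
Let first $\eta\to0$ and then $t\to0$.
\end{proof}

\begin{example}[Tameness cannot be omitted]
Let $X:=[0,1]^2$, $p_{ij}(x,y):=(x^i-\frac1{i+1})y^j$ for $i,j\geq0$, and $C:=\{0\}$. By the
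Weierstrass theorem, the solutions in $P$ are the products $\lambda\otimes\rho$ of Lebesgue
measure with a probability measure $\rho$. Let $Q$ consist of the probability measures that
are sums of a countably atomic and an absolutely continuous measure. Then $P_\dis\subset Q$ for
every exhaustion, and $G(C)=\{\lambda\otimes\rho:\rho\ll\lambda\}$ has neither discrete elements
nor extreme points. For $f=0$ we get $g(C)=0$ and $g_\dis(C)=g_\extt(C)=+\infty$.
\end{example}

\subsection{Integral representations}
\label{sec:mixtures}
We call $\mu\in P$ a \emph{mixture} of a set $E\subset P$ if there are a probability space
$(\Theta,\Pi)$ and measures $\nu_\theta\in E$, $\theta\in\Theta$, such that for every $B\in\cF$
the map $\theta\mapsto\nu_\theta(B)$ is measurable and $\mu(B)=\int\nu_\theta(B)\dd\Pi(\theta)$.

We combine Theorem~\ref{thm:RT} with Choquet's method of caps \cite[Section~13]{Phelps}. We use
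two facts about a compact metrizable convex set $K$ in a locally convex space
\cite[Sections~1 and~3]{Phelps}. By Choquet's theorem, each of its points is the barycenter of
a probability measure on the Borel set $\ext K$. By Milman's theorem, $\ext K\subset D$ if $K$
is the closed convex hull of a closed set $D$.

\begin{theorem}\label{thm:mixture}
Let $X$ be a Polish space with its Borel $\sigma$-algebra, and let $P_\dis\subset Q$. If
$\mu\in G(C)$ is $\bk$-tame with threshold $N$, then $\mu$ is a mixture of
$P_{\bk,N}\cap\ext G(C)$.
\end{theorem}
\begin{proof}
We abbreviate $\nu(u):=\int u\dd\nu$. By Lusin's theorem there are disjoint compact sets
$K_1,K_2,\dots$ such that each is included in some $X_n$, all $p_i$ are continuous on each of
them, and their union $Y$ has full $\mu$-measure. We give $Y$ the topology of the disjoint sum.
It is then locally compact, separable, and metrizable, its Borel sets are unchanged, and the
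$p_i$ are continuous on $Y$. Choosing each $K_j$ inside $X_1$ or inside one of the sets
$X_{n+1}\setminus X_n$, we also make all $X_n\cap Y$ open in $Y$.

Let $W$ be the function \eqref{eq:W} for the sets $A_j=K_1\cup\dots\cup K_j$. Then $W\geq1$ is
lower semicontinuous on $Y$, and $W=+\infty$ outside $Y$. Hence the set $M$ of measures $\nu$ on
$Y$ with $\nu(W)\leq1$ is compact and metrizable in the weak-* topology of $C_0(Y)^*$. For
$v\in V$, the map $\nu\mapsto\nu(v)$ is continuous on $M$, being the uniform limit of the
continuous maps $\nu\mapsto\nu(1_{A_j}v)$. Let
\[
D:=\{0\}\cup\{\nu\in M\setminus\{0\}:\nu/\nu(1)\in P_{\bk,N}\cap G(C)\}.
\]
This set is closed in $M$. Indeed, $C$ is closed, $P_\dis\subset Q$, and having at most $k_n$
points of the support in the open set $X_n\cap Y$ is a closed condition. Let $K\subset M$ be the
closed convex hull of $D$.

First, $\mu':=\mu/\mu(W)$ lies in $K$. Otherwise there is $\varphi\in C_0(Y)$ such that
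$-c:=\mu'(\varphi)<\nu(\varphi)$ for all $\nu\in D$. As $0\in D$, we have $c>0$. Extend $\varphi$
by zero to $X$. Then $F:=\varphi+cW$ is coercive and $\mu(F)=0$. Theorem~\ref{thm:RT} gives
$\nu\in[\mu]\cap P_{\bk,N}$ with $\nu(F)\leq0$. So $\nu(W)<\infty$, and $\nu':=\nu/\nu(W)$ is an
element of $D$ with $\nu'(\varphi)\leq-c$. This is a contradiction.

Secondly, let $\nu\neq0$ be an extreme point of $K$. Then $\nu\in D$ by Milman's theorem. Suppose
that $\nu/\nu(1)=\frac12(\nu_1+\nu_2)$ with $\nu_1,\nu_2\in G(C)$. Both measures are bounded by a
multiple of $\nu$. So they lie in $P_{\bk,N}$ and integrate $W$, and
$\nu_j':=\nu(W)\,\nu_j/\nu_j(W)$ lies in $D$. Now
\[
\nu=\sum_{j=1}^2\frac{\nu(1)\,\nu_j(W)}{2\,\nu(W)}\,\nu_j'
\]
is a convex combination with positive weights. Hence $\nu_1'=\nu_2'$, so $\nu_1=\nu_2$. This shows
$\nu/\nu(1)\in P_{\bk,N}\cap\ext G(C)$.

Finally, $\mu'$ is the barycenter of a probability measure $\Lambda$ on $\ext K$. The identity
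$\mu'(u)=\int\nu(u)\dd\Lambda(\nu)$, including the measurability of the integrand, extends from
$u\in C_0(Y)$ to bounded Borel functions by the monotone class theorem. Therefore
$\mathrm{d}\Pi(\nu):=\mu(W)\,\nu(1)\dd\Lambda(\nu)$ is a probability measure on
$\ext K\setminus\{0\}$ that represents $\mu$ as a mixture of the measures $\nu/\nu(1)$.
\end{proof}

\begin{remark}[Summary]
Let $I$ have $d<\infty$ elements and let $X_n=X$. Then discrete means finitely atomic,
$P_\dis\subset Q$ means that $Q$ contains the point measures, and all measures in $G(C)$ are tame.
If none of them integrates $f$, then all optimal values are $+\infty$. Thus Theorem~\ref{thm:main}
includes the equality of the four optimal values in \cite[Theorem~4.21]{HKW}; see
\cite{Pinelis,Winkler} for earlier versions. The idea of minimizing over the face spanned by the
atoms of $\nu_0$ is taken from that proof. For $Q=P$ on a Polish space, a representation by
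$\ext G(C)$, and with it $g(C)=g_\extt(C)$, is due to Weizs\"acker and Winkler \cite{WW}. In that
setting, what is new for infinite $I$ is that discrete extreme points with at most $k_n$ atoms in
$X_n$ suffice.
\end{remark}

\section{Power moments and Fourier moments}
\label{sec:classical}
We now take $X=\R^m$ with its Borel sets and $X_n=[-n,n]^m$. A measure is then discrete if and only
if its support has no finite accumulation point. The \emph{upper density} of a discrete measure is
\[
\dens\nu:=\limsup_{n\to\infty}\,(2n)^{-m}\,\#\{\text{atoms of $\nu$ in $[-n,n]^m$}\}.
\]

\subsection{The real line}
Let $m=1$ and $a\geq0$. We treat two classical problems together.
\begin{itemize}
\item
If $a=0$, then $\bp$ consists of the powers $x^j$, $j\in\N$. This is the Hamburger moment problem.
\item
If $a>0$, then $\bp$ consists of $\cos tx$ and $\sin tx$ for rational $t\in(0,a)$. By continuity,
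the moments prescribe the characteristic function on $[-a,a]$. This is Krein's extension problem for
positive definite functions \cite{Krein}.
\end{itemize}

Estimates of the following kind are classical in weighted approximation and go back to M.~Riesz, see
\cite{deBranges} and \cite[Chapter~VI]{Koosis}. We include a proof of the form we need.

\begin{lemma}\label{lem:growth}
If $\mu\in P^\bp$ is not an extreme point of $[\mu]$, then for every $\eta>0$ there is $c_\eta$ such
that
\[
|v(z)|\leq c_\eta\,e^{a|\im z|+\eta|z|}\,\|v\|_\mu,\qquad v\in V,\ z\in\C.
\]
\end{lemma}
\begin{proof}
Write $\mu=\frac12(\mu_1+\mu_2)$ with distinct $\mu_1,\mu_2\in[\mu]$. The real measure
$\sigma:=\frac12(\mu_1-\mu_2)\neq0$ annihilates $V$ and satisfies $|\sigma|\leq\mu$. It also
annihilates $x\mapsto(v(x)-v(z))/(x-z)$ for $v\in V$ and $z\in\C$. For $a=0$ this function is a
polynomial. For $a>0$ we use Fubini's theorem and
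\[
\frac{e^{itx}-e^{itz}}{x-z}=i\int_0^te^{isx}e^{i(t-s)z}\dd s .
\]
With $H(z):=\int(x-z)^{-1}\dd\sigma(x)$, it follows that
\begin{equation}\label{eq:Cauchy}
v(z)H(z)=\int\frac{v(x)}{x-z}\dd\sigma(x),\qquad\im z>0.
\end{equation}
By the Stieltjes inversion formula, $H$ does not vanish identically in the upper half-plane. Choose
$y_0\geq1$ such that $H$ has no zero on the line $\im z=y_0$. On and above this line $|H|\leq1$. Hence
$\omega(t):=-\log|H(t+iy_0)|$ is continuous and nonnegative, and
$\int\omega(t)(1+t^2)^{-1}\dd t<\infty$, as for every nonzero bounded analytic function in a
half-plane \cite[Section~III.G]{Koosis}.

By homogeneity it suffices to consider $\|v\|_\mu\leq1$. Let $u(z):=v(z+iy_0)$. Then
$\log^+|u|\leq\omega$ on $\R$ by \eqref{eq:Cauchy}. The entire function $u$ is bounded by
$e^{a|\im z|}$ times a polynomial in $|z|$. The Poisson inequality for such functions
\cite[Section~III.E]{Koosis} gives
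\[
\log|u(z)|\leq a|\im z|+\Psi(z),
\qquad
\Psi(z):=\frac1\pi\int\frac{|\im z|\,\omega(t)}{|t-z|^2}\dd t,
\qquad z\notin\R.
\]
As $\omega$ is continuous, $\Psi$ is bounded on bounded sets. Fix $0<\theta<\pi/4$. In the double cone
$|\im z|\geq|z|\sin\theta$ we have $|t-z|^2\geq(1-\cos\theta)(t^2+|z|^2)$, so $\Psi(z)=o(|z|)$ there as
$|z|\to\infty$, by dominated convergence. Thus
\[
\log|u(z)|\leq a|\im z|+\theta|z|+c
\]
in the double cone, with $c$ independent of $v$. Put $\beta:=(a\sin\theta+\theta)/\cos\theta$. Then
$|u(z)e^{-\beta z}|\leq e^c$ on the boundary of the sector $|\arg z|\leq\theta$, hence in the sector by
the Phragm\'en-Lindel\"of principle. So $\log|u(z)|\leq\beta|z|+c$ in this sector, and likewise in the
opposite one. Since $\theta\leq\beta\to0$ as $\theta\to0$, the claim follows.
\end{proof}

\begin{proposition}\label{pro:line}
If $\mu\in P^\bp$ is not an extreme point of $[\mu]$, then $\mu$ is tame and
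\[
\limsup_{n\to\infty}\frac{\kappa_n(\mu)}{2n}\leq\frac a\pi .
\]
\end{proposition}
\begin{proof}
Fix $b>a$ and $0<\gamma<1$. Put $s:=(b-a)/2$ and $J:=\lceil(1+\gamma)bn/\pi\rceil$. Let $V_n$ be the
space of $v\in V$ that vanish at the points $\pi j/b$, $j\in\Z$, $|j|\leq J$. Its codimension is at most
$2J+1$. For $v\in V_n$ and $x_0\in[-n,n]$, the function
\[
\Phi(z):=\frac{v(z)}{\sin bz}\,e^{-s(z-x_0)^2/n}
\]
is holomorphic on the rectangle of all $z=x+iy$ with $|x|\leq\pi(J+\frac12)/b$ and $|y|\leq n$. For large
$n$, we have $|z|\leq4n$ and $|\sin bz|\geq e^{b|y|}/4$ on its boundary. There, Lemma~\ref{lem:growth} and
$y^2/n\leq|y|$ give
\[
|\Phi(z)|
\leq4c_\eta\,e^{4\eta n-s|y|-s(x-x_0)^2/n}\,\|v\|_\mu
\leq4c_\eta\,e^{(4\eta-s\gamma^2)n}\,\|v\|_\mu ,
\]
because $|y|=n$ or $|x-x_0|\geq\gamma n$. Take $\eta:=s\gamma^2/8$. By the maximum principle,
$|v(x_0)|\leq|\Phi(x_0)|\leq n^{-2}\|v\|_\mu$ for all large $n$, uniformly in $v$ and $x_0$. Hence
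$\kappa_n(\mu)\leq2J+1$ for large $n$, and the upper limit is at most $(1+\gamma)b/\pi$. Let $b\to a$ and
$\gamma\to0$.
\end{proof}

\begin{theorem}[Hamburger and Krein problems]\label{thm:line}
For $\mu\in P^\bp$ the following assertions are equivalent.
\begin{enumerate}
\item
The measure $\mu$ is discrete, or it is not an extreme point of $[\mu]$.
\item
The measure $\mu$ is a mixture of discrete extreme points of $[\mu]$.
\item
For every $\mu$-integrable Borel function $f\colon\R\to[0,+\infty]$ there is a discrete $\nu\in[\mu]$ with
$\int f\dd\nu\leq\int f\dd\mu$.
\end{enumerate}
If $\mu$ is not an extreme point of $[\mu]$, then the discrete measures in (2) and (3) can be chosen with
upper density at most $a/\pi$.
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2). A discrete extreme point represents itself. If $\mu$ is not extreme, then we apply
Proposition~\ref{pro:line} and Theorem~\ref{thm:mixture} with $Q=P$ and $C=\{\int\bp\dd\mu\}$. This also
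gives the bound on the density.

(2)$\Rightarrow$(3). Monotone convergence gives $\int f\dd\mu=\int(\int f\dd\nu_\theta)\dd\Pi(\theta)$. So one
of the measures $\nu_\theta$ has the required property.

(3)$\Rightarrow$(1). Let $\mu$ be an extreme point of $[\mu]$. Then $V$ is dense in $L_1(\mu)$
\cite{Douglas}: otherwise some nonzero $h\in L_\infty(\mu)$ with $|h|\leq1$ annihilates $V$, and
$(1\pm h)\mu\in[\mu]$. Let $B_1,B_2,\dots$ be the intervals with rational endpoints. Choose $v_{jl}\in V$ with
$\|1_{B_j}-v_{jl}\|_\mu\leq2^{-j-l}$, and put
\[\textstyle
f:=\sum_{j,l\in\N}|1_{B_j}-v_{jl}| .
\]
Then $\int f\dd\mu\leq1$. Let $\nu$ be the measure given by (3). Since $\int f\dd\nu<\infty$, we have
$v_{jl}\to1_{B_j}$ in $L_1(\nu)$ as $l\to\infty$. Hence
$\nu(B_j)=\lim_l\int v_{jl}\dd\nu=\lim_l\int v_{jl}\dd\mu=\mu(B_j)$ for all $j$. So $\mu=\nu$ is discrete.
\end{proof}

In particular, every Borel set that carries a non-extreme solution also carries a discrete solution: take
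$f=0$ on that set and $f=+\infty$ elsewhere.

\begin{corollary}\label{cor:line}
Let $P_\dis\subset Q$, and let $f\colon\R\to(-\infty,+\infty]$ be Borel measurable and bounded below.
\begin{enumerate}
\item
If $G(C)$ contains two distinct measures that have the same moments and integrate $f$, then
$g(C)=g_\dis(C)=g_\ait(C)=g_\extt(C)$. The infimum can be restricted to discrete extreme points of upper
density at most $a/\pi$.
\item
If $C$ is a singleton, then $g(C)=g_\extt(C)$ without further assumptions.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Apply Proposition~\ref{pro:line} to the midpoint of the two measures, and then Theorem~\ref{thm:main}.

(2) The measures in $G(C)$ that integrate $f$ form a face of $G(C)$. If this face is empty, then both values are
$+\infty$. If it is a single point, then this point is extreme and attains both infima. Otherwise (1) applies.
\end{proof}

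\begin{example}[The Nyquist density $a/\pi$ is sharp]\label{exa:sharp}
By scaling, let $a=\pi$. Let $\tau$ be a finite signed measure on $S:=\Z\cup\{\pm\frac12\}$ with
$\int e^{itx}\dd\tau(x)=0$ for $|t|\leq\pi$. Comparing $t=\pi$ with $t=-\pi$ shows that $\tau$ has the same mass
$r$ at $\frac12$ and at $-\frac12$. So the masses at the integers are the Fourier coefficients of $-2r\cos(t/2)$ on
$[-\pi,\pi]$, namely
\[
\tau(\{j\})=\frac{(-1)^j\,r}{\pi(j^2-\frac14)},\qquad j\in\Z .
\]
Conversely, this formula defines such a measure for every $r\in\R$. Let $\mu$ be the probability measure on $S$ with
masses proportional to $(1+|x|)^{-3/2}$. It is not extreme, since $\mu\pm\tau\geq0$ for small $r$. Every
$\nu\in[\mu]$ concentrated on $S$ has the form $\mu+\tau$, so it charges all but finitely many integers. Hence
$\dens\nu=1=a/\pi$. Almost all components of a mixture that equals $\mu$ are concentrated on $S$, and so are all
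measures that integrate the function equal to $0$ on $S$ and to $+\infty$ elsewhere. Thus the bound cannot be
lowered in Theorem~\ref{thm:line} or in Corollary~\ref{cor:line}.
\end{example}

\begin{remark}[Background]
It is classical that an indeterminate Hamburger problem has discrete solutions \cite{Akhiezer}, and these are weakly
dense in the set of solutions, see Berg and Christensen \cite{BC}. This gives $g=g_\dis$ for fixed moments and bounded
continuous $f$. Weak density does not control measurable or unbounded $f$, and it does not yield a mixture. De Branges'
extreme point method \cite{deBranges}, developed for determinacy problems by Mitkovski and Poltoratski \cite{MP},
produces discrete signed measures that annihilate $V$. The moments of their positive parts are not prescribed. The
function $f$ in the proof of (3)$\Rightarrow$(1) is in the spirit of Bakan's description \cite{Bakan} of the measures
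for which the polynomials are dense.
\end{remark}

\subsection{Several variables}
The next two propositions supply tame measures on $\R^m$. In both cases, Theorems~\ref{thm:main}
and~\ref{thm:mixture} apply with discrete extreme points whose upper density is at most
$\limsup_n(2n)^{-m}\kappa_n(\mu)$.

\begin{proposition}[Power moments]
Let $\bp$ consist of all monomials on $\R^m$. Let $\mu\in P^\bp$ dominate a positive multiple of
$\mu_1\otimes\dots\otimes\mu_m$, where each $\mu_j$ is a non-extreme solution of a Hamburger problem. Then
$\kappa_n(\mu)=o(n^m)$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:growth} holds for complex polynomials if the constant is doubled. Applying it to one variable after
another gives
\[
|v(z)|\leq c_\eta'\,e^{\eta(|z_1|+\dots+|z_m|)}\,\|v\|_\mu,\qquad v\in V,\ z\in\C^m.
\]
Fix $\gamma>0$ and put $l:=\lceil\gamma n\rceil$. The polynomials without terms of total degree less than $l$ form a
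subspace of codimension at most $l^m$. For such a polynomial $v$ and $x\in X_n$, the Schwarz lemma for
$\zeta\mapsto v(\zeta x)$ on the disk $|\zeta|\leq e$ gives $|v(x)|\leq c_\eta'e^{(\eta em-\gamma)n}\|v\|_\mu$. With
$\eta:=\gamma/(2em)$ we obtain $\kappa_n(\mu)\leq\lceil\gamma n\rceil^m$ for large $n$.
\end{proof}

For example, every nondegenerate multivariate lognormal distribution dominates a positive multiple of a product of
univariate ones, and these are not extreme by Stieltjes' example of indeterminacy.

\begin{proposition}[Fourier moments]
Let $\Omega=-\Omega\subset\R^m$ be compact, with $0\in\Omega$ and Lebesgue measure $|\Omega|$. Let $\bp$ consist of
$\cos(t\cdot x)$ and $\sin(t\cdot x)$ for $t$ in a countable dense subset of $\Omega$. If
$\mu\geq c\,(1+|x|)^{-s}\dd x$ for some $c,s>0$, then
$\limsup_n(2n)^{-m}\kappa_n(\mu)\leq(2\pi)^{-m}|\Omega|$.
\end{proposition}
\begin{proof}
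Fix $0<\gamma<1$, and let $\Omega_\gamma$ be the closed $\gamma$-neighborhood of $\Omega$. Choose real smooth functions
$\chi$ and $\phi$ such that $\chi=1$ on $[-1,1]^m$ with support in $(-1-\gamma,1+\gamma)^m$, and $\phi=1$ on $\Omega$ with
support in $\Omega_\gamma$. Put $L:=(1+\gamma)n$. For $v\in V$, expand $v(x)\chi(x/n)$ in a Fourier series on $[-L,L]^m$.
The coefficient at $\xi\in\frac\pi L\Z^m$ is $(2L)^{-m}\int v\psi_\xi\dd x$, where the Schwartz function $\psi_\xi$ is
defined by
\[\textstyle
\int\psi_\xi(x)e^{it\cdot x}\dd x=\phi(t)\int\chi(x/n)e^{i(t-\xi)\cdot x}\dd x .
\]
This holds because $v$ is a combination of exponentials with frequencies in $\Omega$.

If $\xi\notin\Omega_{2\gamma}$, then $|t-\xi|$ is at least a fixed positive multiple of $1+|\xi|$ on the support of $\phi$.
As the Fourier transform of $\chi$ is a Schwartz function, every derivative of the right-hand side is then
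$O((n(1+|\xi|))^{-m-2})$, uniformly in $t$. Fourier inversion gives
$|\psi_\xi(x)|\leq c'(n(1+|\xi|))^{-m-2}(1+|x|)^{-s}$. Hence the moduli of the coefficients at all
$\xi\notin\Omega_{2\gamma}$ sum to at most $c''n^{-m-2}\|v\|_\mu$, where $c'$ and $c''$ do not depend on $n$ and $v$.

Let $V_n$ be the space of $v\in V$ whose coefficients vanish at all $\xi\in\Omega_{2\gamma}$. For large $n$ it satisfies
\eqref{eq:tame} with $\epsilon_n=n^{-2}$. The coefficients at $\xi$ and $-\xi$ are conjugate, so the codimension of $V_n$ is
at most the number of lattice points in $\Omega_{2\gamma}$. For large $n$ this is at most $(L/\pi)^m|\Omega_{3\gamma}|$.
Divide by $(2n)^m$ and let $\gamma\to0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The reduction of a generalized moment problem to atomic extreme points does not require finitely many constraints. It is
enough that, for one feasible measure of finite cost, the constraints are close to finite-dimensional on each set of an
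exhaustion. The local dimensions $k_n$ then take over the role of the number $d+1$.

For power and Fourier moments on the real line, Theorem~\ref{thm:line} is a complete answer. For general constraints we have
proved only that tameness is sufficient, and that it cannot be omitted or weakened to bounded constants $\epsilon_n$. The
criterion of Theorem~\ref{thm:line} fails for power moments in the plane. The product of Lebesgue measure on $[0,1]$ with a
lognormal distribution is not extreme, but every measure with the same moments has the same first marginal and hence no
atoms. It remains open to characterize the solutions of multivariate moment problems that are mixtures of discrete ones.

\end{document}
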